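# Dimension-Free and Minimax Generalization Bounds for Fair Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictors that guide resource allocation are judged on their accuracy, on the disparity of their errors across groups, and on the fairness of the resulting decisions. Wang and Chen (2026) bound the excess risk of training on these three objectives by $O(E_\Theta\sqrt{q/N})$, for $q$ parameters in a ball of radius $E_\Theta$ and $N$ instances. Their bound assumes a Lipschitz decision oracle and fixed objective weights. We improve it for their group-based $\alpha$-fair allocation model. With one resource and an arbitrary convex feasible set, we prove the rate $O(\Gamma/\sqrt N)$, where $\Gamma$ is the Rademacher constant of the scalar predictor. The bound has no logarithmic factor and no dependence on the numbers of parameters, stakeholders or groups. With several budgeted resources, the oracle can be discontinuous, and we prove the rate $\widetilde O(\sqrt{q/N})$ without any nondegeneracy assumption. Both bounds hold for all objective weights simultaneously. Minimax lower bounds show that the first is optimal up to a constant, and that the second is optimal up to a logarithm for two resources.

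## 1 Introduction

Hospitals and social services distribute limited resources according to predicted benefits. Fair decision-focused learning (FDFL), introduced by Wang and Chen (2026), trains the predictor on decision regret, prediction disparity and prediction error together. A generalization bound tells us how many past allocation instances such training needs.

Theorem 1 of Wang and Chen gives the rate $E_\Theta\sqrt{q/N}$, with a constant that contains the Lipschitz constant of the decision oracle. Its authors identify three limitations. The bound concerns one choice of objective weights, it is vacuous when $q>N$, and it has no matching lower bound. For several resources, they also need a conic nondegeneracy assumption to make the oracle Lipschitz.

A small example suggests that the number of resources matters. When two recipients share one resource, a small change in predicted benefit moves a small part of the budget. Now let them share two resources, and predict that each benefits slightly more from a different one. Each then receives all of that resource. An arbitrarily small change in the predictions can swap the two assignments, so a predictor of tiny norm can encode arbitrary binary decisions.

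This difference determines the sample complexity. We prove three results.

1. **One resource.** For every compact convex feasible set, the excess risk is $O(\Gamma/\sqrt N)$, uniformly over the objective weights (Theorem 1). For linear predictors and ReLU networks, $\Gamma$ is bounded by weight norms and depth. The earlier assumptions give $\Gamma=O(E_\Theta\sqrt q)$, so the earlier rate is a special case. The proof rests on a new contraction inequality for norms whose weights move with the prediction.
2. **Several resources.** With one budget per resource, the excess risk is $\widetilde O(\sqrt{q/N})$ even when the oracle is discontinuous (Theorem 2). The number of stakeholders enters only through a logarithm.
3. **Lower bounds.** No learning rule improves the first rate, and no dimension-free bound exists for two resources (Theorem 3).

Section 2 discusses earlier work, Section 3 sets up the model, Section 4 states the results, and Section 5 closes with open questions. The proofs are in the appendices.

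## 2 Related Work

Our analysis draws on learning theory for decisions, on contraction inequalities, and on the sensitivity of fair allocations.

### 2.1 Generalization of Prediction-Informed Decisions

The closest result is Theorem 1 of Wang and Chen (2026), and we know of no later improvement. El Balghiti et al. (2019) give combinatorial and margin bounds for linear objectives. For nonlinear objectives, Qi et al. (2021) and Elmachtoub et al. (2025) combine a Lipschitz oracle with vector contraction. Their constants inherit a Euclidean strong-convexity modulus, which for $\alpha$-fairness depends on the feasible set and the number of stakeholders.

Partitioning the parameter space to handle discontinuous losses is standard in data-driven algorithm design (Balcan et al., 2021). Le et al. (2026) and Nguyen and Nguyen (2026) treat semi-algebraic inner problems. Theorem 2 follows the partitioning strategy. Its new ingredient is a stability estimate within each cell that does not depend on the number of stakeholders.

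### 2.2 Contraction Inequalities

The vector contraction inequality of Maurer (2016b) needs a fixed Euclidean norm. The sup-norm version of Foster and Rakhlin (2019) loses factors that grow with the number of outputs and the sample size. Our Proposition 1 allows the norm to vary with the prediction and loses only a constant. Its proof uses the majorizing measure theorem (Talagrand, 2014), the Gaussian chain rule of Maurer (2016a), and the entropy bound of Mendelson and Vershynin (2003).

### 2.3 Sensitivity of Fair Allocations

In linear Fisher markets, prices are continuous in the utilities while allocations need not be (Megiddo and Vazirani, 2007). Our two-resource example is an instance of this phenomenon, and our spending variables follow Shmyrev (2009). Osei (2026) studies the sensitivity of a parity-constrained linear program for a fixed predictor.

## 3 Problem Formulation

We use the model of Wang and Chen (2026). An instance $z$ has $m$ stakeholders, divided into nonempty groups $G_1,\dots,G_K$, and $R$ resource types. Each pair $(i,j)$ has features $\mathbf x_{ij}$, a true impact $r_{ij}$ and a prediction $\hat r_{ij}=f_\theta(\mathbf x_{ij})$, where $\theta\in\Theta$. A predictor with $R$ outputs is the case $\mathbf x_{ij}=(\mathbf x_i,j)$.

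An allocation $\mathbf d$ gives utilities $u_i=\sum_jr_{ij}d_{ij}$. The feasible set $\mathcal S\subset\mathbb R^{m\times R}_{\ge0}$ is compact and convex, and it contains an allocation with all utilities positive. It may vary across instances.

### 3.1 Fairness Definitions

The prediction error $L$ is the mean of $(r_{ij}-\hat r_{ij})^2$. Let $\mathrm{MSE}_k$ be this mean within $G_k$, and let $\overline{\mathrm{MSE}}$ be the average of the $K$ group values. The prediction disparity is $F=\frac1K\sum_k|\mathrm{MSE}_k-\overline{\mathrm{MSE}}|$.

Fix $\alpha>0$ with $\alpha\ne1$. (For $\alpha=1$ and one resource, the decision ignores the predictions.) Put $\gamma=1-\alpha$, $b=|\gamma|$ and $h=\gamma b$. The group-based $\alpha$-fairness measure can be written as
$$
W(\mathbf u)=\frac{b^{1-b}}{h}\sum_{k=1}^KT_k(\mathbf u)^b,\qquad T_k(\mathbf u)=\sum_{i\in G_k}u_i^\gamma .
$$
Write $W(\mathbf d;\mathbf r)$ for its value at the utilities induced by $\mathbf d$ and $\mathbf r$. The oracle $\mathbf d^*(\hat{\mathbf r})$ maximizes $W(\cdot\,;\hat{\mathbf r})$ over $\mathcal S$, and
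$$
\mathrm{Regret}(\hat{\mathbf r};\mathbf r)=W(\mathbf d^*(\mathbf r);\mathbf r)-W(\mathbf d^*(\hat{\mathbf r});\mathbf r).
$$

### 3.2 Training Objective

The training instances $z_1,\dots,z_N$ are i.i.d. Stakeholders within an instance may be arbitrarily dependent. For weights $\lambda,\mu\ge0$, let $v_0^{\rm full}(\theta)$ and $\hat v_0^{\rm full}(\theta)$ be the population and empirical means of $\mathrm{Regret}+\lambda F+\mu L$. Let $\hat\theta$ be any minimizer of $\hat v_0^{\rm full}$, and define the excess risk
$$
R^{\rm full}(\theta)=v_0^{\rm full}(\theta)-\inf_\Theta v_0^{\rm full}.
$$
For an approximate minimizer, its optimization error is added to the upper bounds below. Suprema over $\Theta$ are assumed measurable.

## 4 Generalization Theory

**Assumption 1 (Boundedness).** True and predicted impacts lie in $[1,\kappa]$ for some $\kappa>1$, and $|W(\mathbf d^*(\mathbf r);\mathbf r)|\le B$ on every instance.

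The endpoint $1$ is a choice of units. Wang and Chen also use a bounded positive range to verify their assumptions. Unless stated otherwise, $C$ and $c$ denote positive constants that **depend only on $\alpha$ and $\kappa$** and may change between occurrences.

Call the sample *$\varepsilon$-representative* if, for every $\theta\in\Theta$, the empirical means of $\mathrm{Regret}/B$, $F$ and $L$ are each within $\varepsilon$ of their population means. This event does not involve the weights. It implies $R^{\rm full}(\hat\theta)\le2(B+\lambda+\mu)\varepsilon$ for all $\lambda,\mu\ge0$, including weights chosen from the data.

### 4.1 Single Resource Allocation

**Assumption 2 (Predictor complexity).** For all $n$ and all features $\mathbf x_1,\dots,\mathbf x_n$, with repetitions allowed,
$$
\mathbb E\sup_\theta\sum_{i=1}^n\sigma_if_\theta(\mathbf x_i)\le\Gamma\sqrt n,
$$
where the $\sigma_i$ are independent uniform signs.

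**Theorem 1 (Dimension-free generalization).** *Let $R=1$ and let Assumptions 1 and 2 hold. For $\delta\in(0,1)$, with probability at least $1-\delta$, the sample is $\varepsilon$-representative with $\varepsilon=C(\Gamma+\sqrt{\log(2/\delta)})/\sqrt N$. In particular, simultaneously for all $\lambda,\mu\ge0$,*
$$
R^{\rm full}(\hat\theta)\le C\,(B+\lambda+\mu)\,\frac{\Gamma+\sqrt{\log(2/\delta)}}{\sqrt N}.
$$

Nothing is assumed about the oracle, and $C$ does not depend on $q$, $m$, $K$ or $\mathcal S$. Linear predictors of norm at most $E$ on the unit ball have $\Gamma\le E$, which improves the earlier rate by a factor $\sqrt q$. For ReLU networks with bounded Frobenius norms, $\Gamma$ is independent of the width (Appendix D).

### 4.2 Multiple Resource Allocation

A *comparison* is a function $\theta\mapsto\operatorname{sign}(P_1(\theta)-tP_2(\theta))\in\{-1,0,1\}$. Here $t>0$, and each $P_l$ is a product of at most $R$ factors $f_\theta(\mathbf x)$ at fixed features. The empty product is $1$.

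**Assumption 3 (Budgets and comparisons).**

(i) Instances have at most $m$ stakeholders, and $\mathcal S=\{\mathbf d\ge0:\sum_ic_{ij}d_{ij}\le Q_j\text{ for all }j\}$ with positive costs and budgets. The oracle returns the lexicographically largest optimum.

(ii) For some $\Lambda\ge1$, any $n$ comparisons take at most $(\Lambda n)^q$ joint values on $\Theta\subset\mathbb R^q$.

These are the feasible sets of Wang and Chen's multiple resource experiment. Part (ii) holds with $\log\Lambda=O(R)$ for clipped linear predictors. It holds with finite $\Lambda$ for every fixed ReLU or Softplus architecture (Appendix D).

**Theorem 2 (Generalization with a discontinuous oracle).** *Let $R\ge2$ and let Assumptions 1 and 3 hold. With probability at least $1-\delta$, the sample is $\varepsilon$-representative with*
$$
\varepsilon=C\sqrt{\frac{q\,[R\log(mR)+\log(\Lambda N)]+\log(2/\delta)}{N}} .
$$
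*In particular, $R^{\rm full}(\hat\theta)\le2(B+\lambda+\mu)\varepsilon$ simultaneously for all $\lambda,\mu\ge0$.*

### 4.3 Minimax Lower Bounds

Let $r_0=(1+\kappa)/2$. The *clipped linear class* consists of the predictors $r_0+\theta^\top\mathbf x$ clipped to $[1,\kappa]$, with $\theta\in\mathbb R^q$, $\|\theta\|_2\le E$ and $\|\mathbf x\|_2\le1$.

**Theorem 3 (Lower bounds).** *Fix $q,N\ge1$, $E,B>0$ and $\lambda,\mu\ge0$. Let $\tilde\theta$ be the output of any learning rule for the clipped linear class, possibly randomized. In each case below, some population with $m=K=2$ satisfies Assumptions 1–3 and the stated inequality.*

*(a) For $R=1$:* $\quad\mathbb ER^{\rm full}(\tilde\theta)\ge c\,(B+\lambda+\mu)\min\{1,\ q/N,\ E/\sqrt N\}$.

*(b) For $R=2$:* $\quad\mathbb ER^{\rm full}(\tilde\theta)\ge c\,B\min\{1,\sqrt{q/N}\}$.

Consider the overparametrized regime $q\ge N$, with $1\le E\le\sqrt N$. Theorems 1 and 3(a) show that the single-resource minimax excess risk has order exactly $(B+\lambda+\mu)E/\sqrt N$. With two resources it is at least $cB$, however small $E$ is. For fixed weights, part (b) also matches Theorem 2 up to a factor $\sqrt{\log(2N)}$.

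In the instances of part (b), the oracle jumps at a prediction where the optimum is not unique. Both the oracle Lipschitz assumption and the nondegeneracy assumption of Wang and Chen therefore fail there, while Theorem 2 applies.

The scope of these results is limited in two ways. They use the structure of $\alpha$-fairness, whereas the earlier theorem applies to any objective that meets its Lipschitz assumptions. Also, we have not optimized the dependence on $\alpha$ and $\kappa$, and the constants are large.

## 5 Conclusion and Discussion

With one resource, FDFL generalizes at the Rademacher rate of its scalar predictor, whatever the convex constraints. With two resources, norm control is insufficient and the parameter count governs the worst case. Both conclusions hold uniformly over the objective weights. The sharp dependence on $R$ in Theorem 2 remains open, as does the possible gain from independence among the stakeholders of an instance.

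## Appendix A. Proof of the Single Resource Bound

Products, quotients and scalar functions of vectors are taken coordinatewise. For a probability vector $p$, write $\langle v,w\rangle_p=\sum_ip_iv_iw_i$, with norm $\|\cdot\|_p$ and expectation $\mathbb E_p$.

### A.1 Supporting Lemmas

Let $\Phi=h^{-1}\log|W|$. This is an increasing transform of $W$, and $\Phi(t\mathbf u)=\Phi(\mathbf u)+\log t$ for $t>0$. Let $V(\hat{\mathbf r})$ be the optimal value of $\Phi$ under impacts $\hat{\mathbf r}$. Monotonicity and homogeneity give
$$
|V(\hat{\mathbf r})-V(\hat{\mathbf r}')|\le\|\log\hat{\mathbf r}-\log\hat{\mathbf r}'\|_\infty,\qquad |W(\mathbf d^*(\hat{\mathbf r});\hat{\mathbf r}')|\le\kappa^{2b^2}B. \tag{1}
$$
The first bound holds for all positive impacts, and the second for impacts in $[1,\kappa]$. In particular, the regret lies in $[0,CB]$.

Define the *welfare shares*
$$
p_i(\mathbf u)=\frac{\partial\Phi}{\partial\log u_i}=\frac{T_{k(i)}^{\,b-1}u_i^\gamma}{\sum_kT_k^b}, \tag{2}
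$$
where $k(i)$ is the group of $i$. They form a probability vector. Let $\Pi$ denote conditional expectation under $p$ given the group. By (2), the derivative of $\log p$ with respect to $\log\mathbf u$ is the operator
$$
A_pw=\gamma(w-\Pi w)+h(\Pi w-\mathbb E_pw).
$$
It is self-adjoint for $\langle\cdot,\cdot\rangle_p$, with eigenvalues in $\{\gamma,h,0\}$. Hence
$$
\|A_pw\|_p\le C\|w\|_p,\qquad\langle w-A_pw,w\rangle_p\ge\min\{1,\alpha\}\|w\|_p^2. \tag{3}
$$

**Lemma 1 (Optimality).** *Let $U\subset\mathbb R^m_{\ge0}$ be compact and convex and contain a positive vector. Then $W$ has a unique maximizer $\mathbf u$ on $U$. It is positive, and $\mathbb E_{p(\mathbf u)}[\mathbf u'/\mathbf u]\le1$ for all $\mathbf u'\in U$. Moreover, any two positive vectors satisfy*
$$
\Phi(\mathbf u')\le\Phi(\mathbf u)+\log\mathbb E_{p(\mathbf u)}[\mathbf u'/\mathbf u]. \tag{4}
$$

*Proof.* For $\alpha>1$, a zero utility gives $W=-\infty$. For $\alpha<1$, suppose $\mathbf u\in U$ has a zero coordinate, and let $\mathbf u^0\in U$ be positive. Adding $\epsilon\mathbf u^0$ increases $W$ by at least a positive multiple of $\epsilon^\gamma$. Dividing by $1+\epsilon$ returns the point to $U$ at a cost $O(\epsilon)$. Since $\gamma<1$, the point $\mathbf u$ is not optimal.

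The function $W$ is strictly concave on positive vectors (Wang and Chen, 2026, Lemma 6). This gives uniqueness, and the stated inequality is the first-order optimality condition. For (4), rescale $\mathbf u'$ so that the expectation equals $1$. Then $\langle\nabla W(\mathbf u),\mathbf u'-\mathbf u\rangle=0$, and concavity gives $W(\mathbf u')\le W(\mathbf u)$. $\square$

For $R=1$, write $p[\hat{\mathbf r}]=p(\hat{\mathbf r}\,\mathbf d^*(\hat{\mathbf r}))$ for the shares at the predicted optimum.

**Lemma 2 (Stability over any convex set).** *Let $R=1$. There is $\beta\in(0,1]$, depending only on $\alpha$, such that the following hold for all $\hat{\mathbf r},\hat{\mathbf r}'\in[1,\kappa]^m$, with $p=p[\hat{\mathbf r}]$ and $p'=p[\hat{\mathbf r}']$.*

*(a)* $\|\sqrt p-\sqrt{p'}\|_2\le C\|\hat{\mathbf r}-\hat{\mathbf r}'\|_p$.

*(b)* $|\mathrm{Regret}(\hat{\mathbf r};\mathbf r)-\mathrm{Regret}(\hat{\mathbf r}';\mathbf r)|\le CB\|\hat{\mathbf r}-\hat{\mathbf r}'\|_p$.

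*(c)* $p'(J)\le C\,p(J)^\beta$ *for every* $J\subset[m]$.

*Proof. Parts (a) and (b).* Put $\Delta=\log\hat{\mathbf r}'-\log\hat{\mathbf r}$. For $t\in[0,1]$, let $\mathbf d_t$ and $p_t$ be the decision and shares for the prediction $\hat{\mathbf r}e^{t\Delta}$. By compactness and uniqueness, $\mathbf d_t$ is continuous in $t$.

Fix $t$ and set $\xi=\log\mathbf d_{t+\epsilon}-\log\mathbf d_t$. Lemma 1 gives $\mathbb E_{p_t}[e^\xi-1]\le0$ and $\mathbb E_{p_{t+\epsilon}}[e^{-\xi}-1]\le0$. Add these and use $e^x+e^{-x}-2\ge x^2$. As $\epsilon\to0$,
$$
\|\xi\|_{p_t}^2\le\sum_i(p_{t+\epsilon,i}-p_{t,i})(1-e^{-\xi_i})
=\langle A_{p_t}(\epsilon\Delta+\xi),\xi\rangle_{p_t}+o(\epsilon^2+\|\xi\|_{p_t}^2).
$$
By (3), $\limsup_{\epsilon\to0}\|\xi\|_{p_t}/|\epsilon|\le C\|\Delta\|_{p_t}$.

Since $\min_{t,i}p_{t,i}>0$, the continuous curve $\log\mathbf d_t$ has bounded Dini derivatives, so it is Lipschitz. Let $v_t$ be its derivative. For almost every $t$,
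$$
\|v_t\|_{p_t}\le C\|\Delta\|_{p_t},\qquad
\Big\|\frac d{dt}\sqrt{p_t}\Big\|_2=\frac12\|A_{p_t}(\Delta+v_t)\|_{p_t}\le C\|\Delta\|_{p_t}. \tag{5}
$$
We have $\|\Delta\|_{p_t}=\|\sqrt{p_t}\,\Delta\|_2$ and $\|\Delta\|_\infty\le\log\kappa$. Thus (5) gives $\frac d{dt}\|\Delta\|_{p_t}\le C\|\Delta\|_{p_t}$. By Grönwall's inequality,
$$
\|\Delta\|_{p_t}\le C\|\Delta\|_p\le C\|\hat{\mathbf r}-\hat{\mathbf r}'\|_p .
$$
Integrating (5) proves (a).

For (b), formula (2) gives $p(\mathbf r\mathbf d_t)\le Cp_t$, because true and predicted impacts differ by a factor of at most $\kappa$. With (1), this yields
$$
\Big|\frac d{dt}W(\mathbf r\mathbf d_t)\Big|=\big|hW(\mathbf r\mathbf d_t)\,\mathbb E_{p(\mathbf r\mathbf d_t)}v_t\big|\le CB\|v_t\|_{p_t}.
$$
Integration proves (b).

*Part (c).* Let $\mathbf u,\mathbf u'$ be the two optimal predicted utility vectors. Put $w=\mathbf u'/\mathbf u$, $\tau_k=T_k(\mathbf u')/T_k(\mathbf u)$ and $Z=W(\mathbf u')/W(\mathbf u)$. Lemma 1 gives $\mathbb E_pw\le\kappa$ and $\mathbb E_{p'}w^{-1}\le\kappa$, and (1) gives $c\le Z\le C$. By (2),
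$$
Zp'_i=p_iw_i^\gamma\tau_{k(i)}^{b-1},\qquad
\tau_k=\mathbb E_p[w^\gamma\mid G_k]=\frac1{\mathbb E_{p'}[w^{-\gamma}\mid G_k]}.
$$
If $\alpha<1$, then $b=\gamma<1$. Using $\tau_k\ge\mathbb E_p[w^\gamma1_J\mid G_k]$, followed by the inequalities of Jensen and Hölder,
$$
Zp'(J)\le\sum_kp(G_k)\,\mathbb E_p[w^\gamma1_J\mid G_k]^b\le\big(\mathbb E_p[w^\gamma1_J]\big)^b\le\big(\kappa^\gamma p(J)^\alpha\big)^b.
$$

If $\alpha>1$, then $\gamma=-b$. Jensen's inequality gives $\tau_k^{1/b}\le\mathbb E_{p'}[w^{-1}\mid G_k]$, so $\mathbb E_{p'}\tau^{1/b}\le\kappa$. Also $Zp'(G_k)=p(G_k)\tau_k^b$, so $\mathbb E_{p'}\tau^{-b}=1/Z$. Let $M\ge1$. By Markov's inequality, outside a set of $p'$-measure at most $C/M$,
$$
w_i^{-1}\le M\qquad\text{and}\qquad M^{-1/b}\le\tau_{k(i)}\le M^b.
$$
On those coordinates $p_i'\le CM^ap_i$, with $a>0$ depending only on $\alpha$. Hence $p'(J)\le C/M+CM^ap(J)$. For nonempty $J$, take $M=p(J)^{-1/(1+a)}$. $\square$

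### A.2 Contraction with Moving Weights

For a bounded set $Y$ in a Euclidean space, let $\mathcal G(Y)=\mathbb E\sup_{y\in Y}\langle g,y\rangle$, where $g$ is standard Gaussian. For finite $Y$ and any function $\rho:Y\times Y\to[0,\infty)$ that vanishes on the diagonal, define
$$
\gamma_2(\rho)=\inf_{(\mathcal A_n)}\ \max_{y\in Y}\ \sum_{n\ge0}2^{n/2}\max_{y',y''\in\mathcal A_n(y)}\rho(y',y'').
$$
The infimum is over successively finer partitions of $Y$ with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$. Here $\mathcal A_n(y)$ is the cell containing $y$. This functional is finite, monotone and homogeneous in $\rho$. Intersecting two sequences of partitions and shifting the index by one gives
$$
\gamma_2(\rho+\rho')\le3\gamma_2(\rho)+3\gamma_2(\rho'). \tag{6}
$$
None of these properties requires $\rho$ to be a metric.

We use four known results, in which $C_0\ge1$ is an absolute constant.

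- **(T1) Sudakov–Fernique inequality.** If $\|\varphi(y)-\varphi(y')\|_2\le\|\psi(y)-\psi(y')\|_2$ for all $y,y'\in Y$, then $\mathcal G(\varphi(Y))\le\mathcal G(\psi(Y))$.
- **(T2) Majorizing measures** (Talagrand, 2014, Theorem 2.4.1). For $\rho(y,y')=\|\varphi(y)-\varphi(y')\|_2$, the quantities $\gamma_2(\rho)$ and $\mathcal G(\varphi(Y))$ agree within a factor $C_0$.
- **(T3) Chain rule** (Maurer, 2016a, Theorem 2, applied to linear maps). Let $U$ be a finite set of unit vectors. Let $\mathcal M$ be a finite family of linear maps of norm at most $\eta$, with $\mathcal G(\{Ma:M\in\mathcal M\})\le\Gamma\|a\|_2$ for every vector $a$. Then $\mathcal G(\{Ma:M\in\mathcal M,\ a\in U\})\le C_0(\eta\,\mathcal G(U)+\Gamma)$.
- **(T4) Entropy bound** (Mendelson and Vershynin, 2003, Theorem 1 and the remark ending Section 2). Let $Y\subset[-1,1]^I$, $1\le P<\infty$ and $0<t<1$. For every probability measure on $I$, the $L^P$ covering number of $Y$ at radius $t$ is at most $(2/t)^{K_P\mathrm{vc}(Y,c_Pt)}$. The constants $K_P,c_P>0$ depend only on $P$.

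In (T4), $\mathrm{vc}(Y,t)$ is the largest size of a *$t$-shattered* set of coordinates. Such a set has levels $l_i$ for which every choice between $y_i\le l_i$ and $y_i\ge l_i+t$ on its coordinates is realized by some $y\in Y$.

**Proposition 1 (Contraction with moving weights).** *Let $I$ and $Y\subset[1,\kappa]^I$ be finite, and suppose that*
$$
\mathcal G(\{ay:y\in Y\})\le\Gamma\|a\|_2\quad\text{for all }a\in\mathbb R^I. \tag{7}
$$
*Assign to each $y\in Y$ a probability vector $p_y$ on $I$, and put $D(y,y')=\|y-y'\|_{p_y}$. Suppose there are $H\ge1$, $\beta\in(0,1]$ and a probability vector $\bar p$ such that*
$$
\|\sqrt{p_y}-\sqrt{p_{y'}}\|_2\le H\,D(y,y'),\qquad p_y(J)\le H\,\bar p(J)^\beta \tag{8}
$$
*for all $y,y'\in Y$ and $J\subset I$. Then every map $\varphi:Y\to\mathbb R^N$ with $\|\varphi(y)-\varphi(y')\|_2\le D(y,y')$ satisfies $\mathcal G(\varphi(Y))\le C\Gamma$, where $C$ depends only on $H,\beta,\kappa$.*

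*Proof.* In this proof $C$ depends only on $H,\beta,\kappa$. By (T2), it suffices to show $\gamma_2(D)\le C\Gamma$. We will bound $\gamma_2(D)$ by half of itself plus $C\Gamma$.

*Step 1: large coordinate differences.* Let $P=6/\beta$ and $\rho(y,y')=\|y-y'\|^3_{L^P(\bar p)}$. For any $\eta>0$, (8) and Markov's inequality give
$$
p_y\{i:|y_i-y_i'|>\eta\}^{1/2}\le\sqrt H\,\eta^{-3}\rho(y,y'). \tag{9}
$$

Suppose $n$ coordinates are $t$-shattered. Apply (7) to their indicator vector, choosing $y$ according to the signs of $g$. This gives $nt/\sqrt{2\pi}\le\Gamma\sqrt n$, so $\mathrm{vc}(Y,t)\le2\pi\Gamma^2/t^2$. By (T4) applied to $Y/\kappa$, the logarithm of the $L^P(\bar p)$ covering number at radius $t$ is at most $C\Gamma^2t^{-3}$. This also holds for $t\ge\kappa$, where one ball suffices.

Thus, for each $\epsilon>0$, the set $Y$ splits into at most $\exp(C\Gamma^2/\epsilon)$ cells on which $\rho\le\epsilon$. Also $\rho\le\kappa^3$ everywhere. For each $n\ge0$ we obtain a partition $\mathcal B_n$ with at most $2^{2^{n-1}}$ cells, on which $\rho\le C\min\{1,\Gamma^22^{-n}\}$. The common refinements $\mathcal A_n$ of $\mathcal B_0,\dots,\mathcal B_n$ satisfy the size constraints in the definition of $\gamma_2$. Therefore
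$$
\gamma_2(\rho)\le C\sum_{n\ge0}2^{n/2}\min\{1,\Gamma^22^{-n}\}\le C\Gamma. \tag{10}
$$

*Step 2: small coordinate differences.* Wrap the real line around a small circle by
$$
\psi(t)=2\eta\,\big(\cos(t/\eta),\ \sin(t/\eta)\big).
$$
This map is $2$-Lipschitz, and $\|\psi(t)-\psi(t')\|_2\ge|t-t'|$ whenever $|t-t'|\le\eta$.

Define linear maps $M_ya=(a_i\psi(y_i))_{i\in I}$. Each has norm $2\eta$. By (T1) and (7), $\mathcal G(\{M_ya:y\in Y\})\le2\Gamma\|a\|_2$. Put $\phi_y=\sqrt{p_y}$ and $U=\{\phi_y:y\in Y\}$. Then (T3) gives
$$
\mathcal G(\{M_y\phi_y:y\in Y\})\le2C_0\big(\eta\,\mathcal G(U)+\Gamma\big). \tag{11}
$$

*Step 3: absorption.* Split the coordinates according to whether $|y_i-y_i'|\le\eta$. By (9),
$$
\begin{aligned}
D(y,y')&\le\|(M_y-M_{y'})\phi_y\|_2+\kappa\sqrt H\,\eta^{-3}\rho(y,y')\\
&\le\|M_y\phi_y-M_{y'}\phi_{y'}\|_2+2\eta\|\phi_y-\phi_{y'}\|_2+\kappa\sqrt H\,\eta^{-3}\rho(y,y').
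\end{aligned}
$$
Apply (6), (T2), (10) and (11). For an absolute constant $C_1$,
$$
\gamma_2(D)\le C_1\eta\,\mathcal G(U)+C(1+\eta^{-3})\Gamma .
$$
By (T2) and (8), $\mathcal G(U)\le C_0H\gamma_2(D)$. Choose $\eta=1/(2C_0C_1H)$. The first term is then at most $\gamma_2(D)/2$, which is finite and can be moved to the left side. $\square$

### A.3 Proof of Theorem 1

Fix the sample. Let $I$ consist of the pairs $(s,i)$, where $i$ is a stakeholder of instance $s$. Let $Y$ be any finite set of prediction vectors $y=(f_\theta(\mathbf x_{si}))_{(s,i)\in I}$.

We first verify (7). Take positive integers $(n_\iota)_{\iota\in I}$ and $l$. Apply Assumption 2 with feature $\iota$ repeated $ln_\iota$ times, divide by $\sqrt l$, and let $l\to\infty$. The central limit theorem gives (7) for $a_\iota=\sqrt{n_\iota}$; the expectations converge because the second moments are bounded. Scaling, continuity and the symmetry of $g$ extend (7) to all $a$.

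Let $y_s$ be the block of $y$ for instance $s$. Define $p_y$ by concatenating the vectors $p[y_s]/N$, each computed in its own instance. Define $\bar p$ in the same way from the all-ones prediction. Averaging the square of Lemma 2(a) over $s$ gives the first condition in (8). Lemma 2(c) and the concavity of $t^\beta$ give the second. By Lemma 2(b), the map
$$
\varphi(y)=\frac{1}{CB\sqrt N}\big(\mathrm{Regret}(y_s;\mathbf r_s)\big)_{s\le N}
$$
satisfies the remaining hypothesis of Proposition 1. Taking the supremum over finite $Y$, the set of all regret vectors has Gaussian width at most $CB\Gamma\sqrt N$.

The prediction losses are Lipschitz in fixed weighted norms. The loss $L$ is $2\kappa$-Lipschitz in $\|\cdot\|_w$ for uniform $w$. The disparity $F$ is $4\kappa$-Lipschitz in $\|\cdot\|_w$ for $w_i=1/(K|G_{k(i)}|)$. By (T1) and (7), both sets of loss vectors have width at most $4\kappa\Gamma\sqrt N$.

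Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian widths. We finish with a standard bound (Mohri et al., 2018, Theorem 3.3, applied to both signs). Suppose a loss $\ell$ takes values in $[0,M]$, and $\mathbb E\sup_\theta\sum_s\sigma_s\ell(\theta;z_s)\le M\Gamma'\sqrt N$ for every sample. Then, with probability at least $1-\delta/3$, its empirical and population means differ uniformly by at most
$$
M\,\frac{2\Gamma'+\sqrt{\log(6/\delta)/2}}{\sqrt N}. \tag{12}
$$
A union bound over the three losses proves the theorem. $\square$

## Appendix B. Proof of the Multiple Resource Bound

### B.1 Supporting Lemma

Consider the complete bipartite graph on stakeholders and resources. The edges of a simple cycle split alternately into two matchings $\mathcal M_+$ and $\mathcal M_-$. The *sign* of the cycle under $\hat{\mathbf r}$ is the sign of
$$
\prod_{(i,j)\in\mathcal M_+}\frac{\hat r_{ij}}{c_{ij}}-\prod_{(i,j)\in\mathcal M_-}\frac{\hat r_{ij}}{c_{ij}} .
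$$
As a function of $\theta$, this sign is a comparison.

**Lemma 3 (Stability within a sign pattern).** *Let Assumptions 1 and 3(i) hold. Suppose $\|\log\hat{\mathbf r}-\log\hat{\mathbf r}'\|_\infty\le\epsilon\le1$, and every cycle has the same sign under both predictions. Then their regrets differ by at most $CBR\sqrt\epsilon$.*

*Proof.* Let $\mathbf u$ be the optimal predicted utilities under $\hat{\mathbf r}$, and let $p=p(\mathbf u)$. Define prices and spending by
$$
\nu_j=Q_j\max_i\frac{p_i\hat r_{ij}}{c_{ij}u_i},\qquad s_{ij}=\frac{p_i\hat r_{ij}d^*_{ij}}{u_i}.
$$
Call an edge *tight* if it attains this maximum. Primes denote the same objects under $\hat{\mathbf r}'$.

By Lemma 1, $\mathbf d^*$ maximizes $\sum_{ij}p_i\hat r_{ij}d_{ij}/u_i$ over $\mathcal S$. It therefore exhausts each budget and uses only tight edges. So $\mathbf s$ has row sums $p$ and column sums $\nu$, and $\nu$ is a probability vector. Conversely, any nonnegative matrix on tight edges with these sums corresponds to a feasible allocation with utilities $\mathbf u$, and hence to an optimum.

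*Step 1: the row and column sums are stable.* Take $\|\zeta\|_\infty\le1$ and $t\in[0,1]$. Let $\hat{\mathbf r}^t$ be obtained by multiplying either the rows or the columns of $\hat{\mathbf r}$ by $e^{t\zeta}$. Put $\omega=p$ for rows and $\omega=\nu$ for columns. We claim that
$$
|V(\hat{\mathbf r}^t)-V(\hat{\mathbf r})-t\langle\omega,\zeta\rangle|\le Ct^2. \tag{13}
$$

For the lower bound, keep the allocation $\mathbf d^*$. Row scaling changes $\log u_i$ by $t\zeta_i$. Column scaling changes it by at least $t\sum_j(s_{ij}/p_i)\zeta_j$, by Jensen's inequality. In logarithmic coordinates, the second derivative of $\Phi$ in direction $w$ is $\langle A_pw,w\rangle_p$, which has absolute value at most $C\|w\|_\infty^2$ at every point. Monotonicity and Taylor's theorem give the lower bound in both cases.

For columns, any utility vector $\tilde{\mathbf u}$ attainable under $\hat{\mathbf r}^t$ satisfies $\mathbb E_p[\tilde{\mathbf u}/\mathbf u]\le\sum_j\nu_je^{t\zeta_j}$. Then (4) and Hoeffding's lemma give the upper bound.

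Row scaling is a single-resource problem whose feasible set consists of the utility vectors attainable under $\hat{\mathbf r}$. Shares are invariant under a common rescaling, so its impacts may be taken to be $e^{1+t\zeta}\in[1,e^2]^m$. By Lemma 2(a), its optimal shares $p^t$ satisfy $\|p^t-p\|_1\le2\|\sqrt{p^t}-\sqrt p\|_2\le Ct$. The lower bound already proved, applied at $\hat{\mathbf r}^t$ in direction $-\zeta$, gives
$$
V(\hat{\mathbf r})\ge V(\hat{\mathbf r}^t)-t\langle p^t,\zeta\rangle-Ct^2.
$$
This completes the proof of (13).

Subtract (13) for the two predictions, with $\zeta=\operatorname{sign}(\omega-\omega')$. By (1), $t\|\omega-\omega'\|_1\le2\epsilon+Ct^2$. Taking $t=\sqrt\epsilon$ gives
$$
\|p-p'\|_1+\|\nu-\nu'\|_1\le C\sqrt\epsilon. \tag{14}
$$

*Step 2: spending is stable.* Orient an edge $i\to j$ if $s_{ij}>s'_{ij}$, and $j\to i$ if $s_{ij}<s'_{ij}$. Give it flow $|s_{ij}-s_{ij}'|$. Suppose there is a simple directed cycle. Let $\mathcal M_+$ be its edges of the first kind and $\mathcal M_-$ the others.

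The edges of $\mathcal M_+$ are tight for $\hat{\mathbf r}$, and those of $\mathcal M_-$ are tight for $\hat{\mathbf r}'$. We have $\hat r_{ij}/c_{ij}\le(u_i/p_i)(\nu_j/Q_j)$, with equality exactly on tight edges. The two matchings cover the same vertices. Hence the cycle's sign is nonnegative under $\hat{\mathbf r}$ and nonpositive under $\hat{\mathbf r}'$. Both signs must be zero, so every edge of the cycle is tight for both predictions.

Let $\chi=1_{\mathcal M_+}-1_{\mathcal M_-}$. For small $t>0$, the matrices $\mathbf s-t\chi$ and $\mathbf s'+t\chi$ describe optimal allocations for their respective predictions. One of them increases the lexicographically first edge of the cycle. This contradicts the tie-breaking rule.

The flow is therefore acyclic. It decomposes into simple paths of total weight $\frac12(\|p-p'\|_1+\|\nu-\nu'\|_1)$, each with at most $2R$ edges. By (14),
$$
\|\mathbf s-\mathbf s'\|_1\le CR\sqrt\epsilon. \tag{15}
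$$

*Step 3: true welfare is stable.* Put $a_i=\sum_js_{ij}r_{ij}/\hat r_{ij}$. The true utility of stakeholder $i$ is $u_ia_i/p_i$, and $a_i/p_i\in[1/\kappa,\kappa]$. By (2),
$$
W(\mathbf d^*(\hat{\mathbf r});\mathbf r)=W(\mathbf u)\sum_kp(G_k)^{1-b}\Big(\sum_{i\in G_k}p_i^{1-\gamma}a_i^\gamma\Big)^b .
$$
For fixed $t$, the function $x^{1-t}y^t$ has bounded gradient on each convex cone $\{x>0,\ c\le y/x\le C\}$. Apply this with $t=\gamma$ and then with $t=b$. The sum over $k$ is at most $C$ and is $C$-Lipschitz in $(p,a)$ for the $\ell_1$ norm.

By (15), $\|a-a'\|_1\le CR\sqrt\epsilon$. By (1), $|W(\mathbf u)|\le CB$ and $|W(\mathbf u)-W(\mathbf u')|\le CB\epsilon$. Together with (14), these bounds prove the lemma. $\square$

### B.2 Proof of Theorem 2

Fix the sample and put $\epsilon=1/(R^2N)$. Each instance has at most $2(mR)^R$ simple cycles. Take their signs, together with comparisons of every prediction against the thresholds $e^{l\epsilon}\in[1,\kappa]$, $l=0,1,\dots$. The total number of comparisons is
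$$
n\le2N(mR)^R+CN^2mR^3.
$$
They divide $\Theta$ into at most $(\Lambda n)^q$ cells. Within a cell, Lemma 3 shows that $\mathrm{Regret}/B$ varies by at most $C/\sqrt N$ on every sampled instance. The losses $F$ and $L$ vary by at most $C\epsilon$.

Choose one parameter in each cell. Massart's lemma bounds the Rademacher average of $M$ vectors of norm at most $a$ by $a\sqrt{2\log M}$. Hence each of the three normalized losses satisfies
$$
\mathbb E\sup_\theta\sum_s\sigma_s\ell(\theta;z_s)\le C\sqrt{Nq\log(\Lambda n)}+C\sqrt N.
$$
Now apply (12) and a union bound. $\square$

## Appendix C. Proof of the Lower Bounds

We use Assouad's hypercube method. Part (a) parallels the squared-loss bound of Shamir (2015).

**Construction.** Put $n=\min\{q,N\}$, $\epsilon=\frac12\sqrt{n/N}$ and $\Delta=(\kappa-1)/2$. Given $\sigma\in\{\pm1\}^n$, draw $l$ uniformly from $[n]$, and draw a label $\xi\in\{\pm1\}$ with mean $\epsilon\sigma_l$.

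The instance has two singleton groups and unit costs. Certain pairs $(i,j)$, specified below, are *active*. They have the basis vector $\mathbf e_l$ as feature and true impact $r_0+\xi\Delta$. All other pairs have feature $0$ and true impact $r_0$. Every budget equals $Q_\xi$, defined by
$$
b^{1-b}Q_\xi^h=\frac w{k_\xi},\qquad k_\xi=\frac{|(r_0+\xi\Delta)^h-r_0^h|}{|h|}.
$$
The optimal welfare has magnitude at most $Cw$, so the choice $w=cB$ ensures Assumption 1. Assumptions 2 and 3(ii) are verified in Appendix D.

Write $t_l=f_\theta(\mathbf e_l)-r_0\in[-\Delta,\Delta]$, so that $\sum_lt_l^2\le E^2$. The population loss has the form $\frac1n\sum_lg_{\sigma_l}(t_l)$. Define $\operatorname{sg}(t)=1$ for $t\ge0$ and $\operatorname{sg}(t)=-1$ otherwise. Call coordinate $l$ *wrong* if $\operatorname{sg}(t_l)\ne\sigma_l$.

Flipping one $\sigma_l$ changes the law of the sample by Kullback–Leibler divergence at most
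$$
\frac Nn\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac{4N\epsilon^2}n=1.
$$
Let $\sigma$ be uniform. By Pinsker's inequality, the expected fraction of wrong coordinates of $\tilde\theta$ is at least $(1-1/\sqrt2)/2>1/7$.

For $0<\tau<\min\{\Delta,E/\sqrt n\}$, put $a=n\tau^2/E^2$. From the values $t_l$ of $\tilde\theta$, build a comparator $\theta'$. It equals $\sigma_l\tau$ on wrong coordinates, $(1-a)t_l$ on the other coordinates in $[n]$, and zero beyond $n$. It is feasible, since $\|\theta'\|_2^2\le(1-a)^2E^2+aE^2\le E^2$. Therefore
$$
R^{\rm full}(\tilde\theta)\ge v_0^{\rm full}(\tilde\theta)-v_0^{\rm full}(\theta').
$$

**Part (a).** Let $R=1$, let only stakeholder 1 be active, and put $S=B+\lambda+\mu$. Under the prediction $r_0+t$, that stakeholder receives the budget fraction $\omega(t)$ given by
$$
\frac{\omega}{1-\omega}=(1+t/r_0)^{h/(1-h)}.
$$
The true welfare equals
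$$
\frac{w\,r_0^h}{k_\xi}\cdot\frac{\omega^h+(1-\omega)^h}{h}+\xi w\,\omega^h,
$$
and $L=F=\frac12(t-\xi\Delta)^2$. The first welfare term is concave in $\omega$ and is maximized at $\omega(0)=1/2$. Also, $\omega(t)$ is smooth and monotone. Taking the expectation over $\xi$ gives
$$
g_{\sigma_l}(t)-g_{\sigma_l}(0)=P_{\sigma_l}(t)-\epsilon\sigma_lH(t),\qquad H(t)=w\big(\omega(t)^h-2^{-h}\big)+(\lambda+\mu)\Delta t.
$$
Here $0\le P_{\pm1}(t)\le CSt^2$, and $P_{\pm1}$ is nondecreasing as $t$ moves away from zero. Since $h<1$,
$$
\frac d{dt}\omega^h=\frac{h^2\omega^h(1-\omega)}{(1-h)(r_0+t)}>0.
$$
Thus $H(0)=0$ and $cS\le H'\le CS$ on $[-\Delta,\Delta]$.

Take $\tau=c_0\min\{\epsilon,E/\sqrt n\}$ for a small constant $c_0$. On a wrong coordinate, $g_{\sigma_l}(t_l)\ge g_{\sigma_l}(0)$. The comparator therefore gains at least $cS\epsilon\tau-CS\tau^2\ge(c-Cc_0)S\epsilon\tau$ there.

On any other coordinate, it loses at most $CS\epsilon a|t_l|$. Averaged over $l$, this loss is at most $CS\epsilon aE/\sqrt n\le Cc_0S\epsilon\tau$. For sufficiently small $c_0$, the expected excess risk averaged over $\sigma$ is thus at least
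$$
cS\epsilon\tau\ge cS\min\{n/N,\ E/\sqrt N\}.
$$
Some $\sigma$ attains this average.

**Part (b).** Let $R=2$, with active pairs $(1,1)$ and $(2,2)$. The predicted utilities sum to at most $2Q_\xi\max\{r_0+t,r_0\}$, and this value is attainable with equal utilities. By symmetry and strict concavity, every optimum attains it. The allocation is therefore diagonal for $t>0$ and antidiagonal for $t<0$. At $t=0$ both are optimal, and the lexicographic rule selects the diagonal.

By the choice of $Q_\xi$, the regret is $2w$ if $\operatorname{sg}(t)\ne\xi$, and zero otherwise. Also $F=0$ and $L=\frac12(t-\xi\Delta)^2$. Hence
$$
g_{\sigma_l}(t)=w\big(1-\epsilon\sigma_l\operatorname{sg}(t)\big)+\frac\mu2\big(t^2-2\epsilon\sigma_l\Delta t+\Delta^2\big).
$$
Let $\tau\downarrow0$. In the limit, the comparator gains at least $2w\epsilon$ on each wrong coordinate and loses nothing on the others. The expected excess risk averaged over $\sigma$ is at least $2w\epsilon/7\ge cB\sqrt{n/N}$, and some $\sigma$ attains this average. $\square$

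## Appendix D. Verification Remarks

**Remark 1 (Assumption 2).** Output offsets do not change $\Gamma$. By scalar contraction, Softplus and clipping at the output do not increase it. Three cases follow.

- The clipped linear class has $\Gamma\le E$, because $\mathbb E\|\sum_i\sigma_i\mathbf x_i\|_2\le\sqrt n$.
- A bias-free ReLU network of depth $D$ on the unit ball, with layer Frobenius norms at most $M_1,\dots,M_D$, has $\Gamma\le(1+\sqrt{2D\log2})\prod_lM_l$ (Golowich et al., 2018, Theorem 1).
- A predictor that is $L_f$-Lipschitz in $\theta$, with $\Theta$ inside a ball of radius $E_\Theta$ in $\mathbb R^q$, has $\Gamma\le C_{\rm abs}L_fE_\Theta\sqrt q$ for an absolute constant $C_{\rm abs}$. This is Lemma 2 of Wang and Chen (2026), whose proof holds for every fixed sample.

**Remark 2 (Assumption 3(ii)).** For clipped linear predictors, a comparison is determined by the signs of at most $4R+3^{2R}$ polynomials in $\theta$ of degree at most $R$. At most $4R$ of them locate the clipping regimes, and each combination of regimes contributes one more. Any $s$ such polynomials have at most $(8eRs)^q$ sign vectors. For $s\ge q$ this follows from Goldberg and Jerrum (1995, Corollary 2.1), and for $s<q$ it is trivial. Hence $\log\Lambda=O(R)$.

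For a fixed network built from ReLU, Softplus and clipping, comparisons are given by finitely many formulas over the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, $n$ instances of finitely many formulas in $q$ free variables have $O(n^q)$ joint truth patterns (Aschenbrenner et al., 2016, Theorem 1.1). Thus $\Lambda$ is finite and depends only on the architecture and $R$.
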